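# Local Transmission Conditions of Cauchy–Riemann Type: Mesh Independent Relaxed Schwarz Methods for $\eta-\Delta$ with Cross Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimized Schwarz methods replace the nonlocal optimal transmission operator by a differential operator, and their convergence then usually deteriorates as the mesh size $h$ goes to zero. We show that this loss can be avoided, even at cross points, by combining relaxation with a tangential derivative of first order whose coefficient is imaginary. We consider the Dirichlet problem for $\eta-\Delta$ in two and three dimensions, standard Lagrange elements on quasi-uniform meshes, and nonoverlapping decompositions of size $H$ with uniformly rectifiable interfaces. For $0<\eta\le H^{-2}$, the one-level method has convergence factor at most $1-c\sqrt\eta H$, with $c$ independent of $h$, $H$ and $\eta$. If interface averages are added as coarse constraints, the factor is at most $1-c$ for $0\le\eta\le H^{-2}$, with no logarithm of $H/h$. Mesh independence also holds for $W^{2,\infty}$ scalar diffusion coefficients and for Helmholtz problems, under Dirichlet conditions and uniform discrete stability. Data are exchanged only between pairs of neighbors, and the subdomain matrices keep their sparsity graph. The price is one complex unknown per node in two dimensions, and two in three dimensions.

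**Key words.** optimized Schwarz methods, local transmission conditions, cross points, mesh independent convergence, Cauchy integral

**AMS subject classifications.** 65N55, 65F10, 65N30, 42B20

## 1. Introduction

Nonoverlapping Schwarz methods with Robin transmission conditions go back to Lions [23] and Després [13], and the optimization of their parameters to Japhet [21]. For $\eta-\Delta$ on two half planes, Gander [16] solved the optimization problems for conditions of order zero and two. Without overlap, he obtained the convergence factors $1-O(h^{1/2})$ and $1-O(h^{1/4})$. The dependence on $h$ arises because the optimal symbol $\sqrt{k^2+\eta}$ grows like $|k|$, which no polynomial in $k^2$ does. Bounds for general interfaces and for cross points also deteriorate algebraically [19], [24], [25], [30]. Cycling through several parameters weakens the dependence for the model problem [18].

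Three kinds of remedies are known. The first is to give up locality. Suitable nonlocal operators yield geometric convergence in the absence of cross points [10]. Claeys and Parolin [8] obtained mesh independent convergence with cross points by making the exchange of data nonlocal as well, so that each iteration contains a solve on the whole skeleton. See [29] for a general theory and [7] for recent developments.

The second is to treat the two sides of an interface differently and to relax, as in the Dirichlet–Neumann method. This gives mesh independence for two subdomains [6], and a variant converges geometrically at a symmetric cross point [5].

The third is to precondition an interface equation by further subdomain solves. FETI-DP [15] handles general decompositions in this way, with a condition number $O((1+\log(H/h))^2)$ [26]. This bound is sharp [4].

We take a different route. In [16, section 4], a term of first order is left out of the transmission condition on the grounds that the problem is self-adjoint. However, if $\tau$ is the tangent and $\mathrm i$ the imaginary unit, then $\mathrm i\partial_\tau$ is itself formally self-adjoint. In two dimensions we use the transmission operator

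$$\partial_n+\mathrm i\,\partial_\tau+p-q\,\partial_{\tau\tau},\qquad q=O(h),\tag{1.1}$$

and in three dimensions its analogue with Pauli matrices. The parameters are explicit, and $p$ is graded near the outer boundary. For Dirichlet problems on quasi-uniform meshes, under the geometric assumptions of section 3.2, the relaxed iteration has the following properties.

1. For $0<\eta\le H^{-2}$, its convergence factor is at most $1-c\sqrt\eta H$, uniformly in $h$ and in the number of subdomains (Theorem 5.3).
2. With interface averages as coarse constraints, the factor is at most $1-c$ for $0\le\eta\le H^{-2}$ (Theorem 5.4).
3. With imaginary $p$ and $q$, mesh independence holds for $W^{2,\infty}$ scalar diffusion coefficients and for Helmholtz problems, provided the discrete problem is uniformly stable (Theorem 5.5).
4. It needs no coloring of the subdomains and no special treatment of cross points, and its limit is the usual finite element solution.

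We know of no earlier published proof of mesh independent convergence with local transmission conditions on general decompositions with cross points.

Several ingredients are known. The boundary operator $\partial_n+\mathrm i\partial_\tau+p$ occurs in the spectral theory of Dirac operators [1], and is studied as the $\bar\partial$-Robin condition in [14]. The use of Cauchy integrals for transmission problems in $L^2$ is classical in harmonic analysis; see [2]. Our energy identity is the one of [23], [13], [10]. The exchange of data is the auxiliary variable method of [20], and the coarse constraints are imposed as in FETI-DP; see [3] for a dual-primal method with Robin conditions. Our contributions are the use of (1.1) for transmission, and an extension theorem for jumps of finite element functions, Theorem 4.3, from which all the convergence results follow.

## 2. The first order term for a model problem

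Consider $(\eta-\Delta)u=0$, $\eta>0$, on the half planes $\Omega_1=\{x<0\}$ and $\Omega_2=\{x>0\}$. On each subdomain let $n$ be the outer normal and $\tau=(-n_2,n_1)$. We use the parallel Schwarz method with transmission operator

$$\partial_n+b\,\mathrm i\partial_\tau+p-q\partial_{\tau\tau},\qquad -1\le b\le1,\quad p,q\ge0 .$$

Let $k$ be the Fourier variable in $y$, and put $s=\sqrt{k^2+\eta}$ and $z=p+qk^2$. The subdomain solutions are multiples of $e^{sx}$ and $e^{-sx}$, so the convergence factor over two iterations is

$$\rho=\frac{z-bk-s}{z-bk+s}\cdot\frac{z+bk-s}{z+bk+s}=1-\frac{4zs}{(z+s)^2-b^2k^2}.\tag{2.1}$$

If the interface data are relaxed with a parameter $\theta\in(0,1]$, one iteration has the eigenvalues $1-\theta\pm\theta\sqrt\rho$.

**Proposition 2.1.** *If $|b|<1$ and $h$ is small, then for all $p,q,\theta$ there is a frequency $|k|\le\pi/h$ with an eigenvalue at least $1-Ch^{1/4}$, where $C$ depends only on $b$ and $\eta$. If $|b|=1$, $p=\sqrt\eta$, $q=0$ and $\theta=\frac12$, then both eigenvalues have modulus less than $1/\sqrt2$ for every $k\in\mathbb R$.*

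*Proof.* For $|b|<1$, (2.1) gives $1-\rho\le 4\min(z/s,s/z)/(1-b^2)$. Let $K=\pi/h\ge1$, and let $m$ be the smallest value of $\min(z/s,s/z)$ at $k=0,\sqrt K,K$. If $m>0$, the values at $0$ and $K$ give $p\le\sqrt\eta/m$ and $qK\le\sqrt{1+\eta}/m$. The value at $\sqrt K$ then gives

$$m\le\frac{p+qK}{\sqrt K}\le\frac{\sqrt\eta+\sqrt{1+\eta}}{m\sqrt K}.$$

Hence $\rho\ge1-Ch^{1/4}\ge0$ at one of the three frequencies, and there $1-\theta+\theta\sqrt\rho\ge\rho$.

In the second case, (2.1) reduces to $\rho=(\sqrt\eta-s)/(\sqrt\eta+s)\in(-1,0]$, and the eigenvalues are $\frac12(1\pm\mathrm i\sqrt{|\rho|})$. ∎

For $|b|=1$, the operator $\partial_n+b\,\mathrm i\partial_\tau$ has the symbols $s-k$ and $s+k$ on the two sides. At high frequencies one of them is tiny and the other is large, and a constant $p$ lies between them. A large contrast between two materials is known to help optimized Schwarz methods [17]. Here the transmission condition itself creates the contrast, for each frequency separately.

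After discretization the cancellation in $s-|k|$ is no longer exact. The term $q=O(h)$ in (1.1) will absorb this defect.

## 3. The algorithm for general decompositions

### 3.1. A different splitting of the energy

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron, and consider

$$(\eta-\Delta)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \eta\ge0,\quad f\in L^2(\Omega).\tag{3.1}$$

All unknowns take values in $\mathbb C^{d-1}$. Thus (3.1) consists of two or four uncoupled real problems. If only one is of interest, the other right-hand sides are set to zero. Scalar products are linear in their first argument.

Let $\gamma_1=1$, $\gamma_2=\mathrm i$ if $d=2$, and let $\gamma_1,\gamma_2,\gamma_3$ be the Pauli matrices if $d=3$. Then

$$\gamma_k^*\gamma_m+\gamma_m^*\gamma_k=\gamma_k\gamma_m^*+\gamma_m\gamma_k^*=2\delta_{km}I .\tag{3.2}$$

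Put $\gamma(x)=\sum_k x_k\gamma_k$ and $D=\sum_k\gamma_k\partial_k$. Integration by parts and (3.2) give

$$(Du,Dv)=(\nabla u,\nabla v)\qquad\text{for }u,v\in H_0^1(\Omega).\tag{3.3}$$

On a subdomain the two forms differ. The conormal derivative belonging to $(Du,Dv)$ is

$$\gamma(n)^*D=\partial_n+\mathcal T_n,\qquad \mathcal T_n=\begin{cases}\mathrm i\,\partial_\tau,&d=2,\\ \mathrm i\sum_k\gamma_k\,(n\times\nabla)_k,&d=3.\end{cases}$$

Our method is Lions' method for the splitting of $\|Du\|^2+\eta\|u\|^2$ over the subdomains. Each piece is still nonnegative.

### 3.2. Discretization and assumptions

We use a conforming, shape regular, quasi-uniform simplicial mesh with maximal diameter $h$. Let $V_h\subset H_0^1(\Omega)$ be the Lagrange space of a fixed degree at least one, and let $u_h\in V_h$ be the Galerkin solution of (3.1).

The elements are partitioned into subdomains $\Omega_1,\dots,\Omega_J$. The interface $\Gamma_{ij}$ is the union of the $(d-1)$-dimensional faces shared by $\Omega_i$ and $\Omega_j$. Only nonempty interfaces are considered, and their union is the skeleton $\Sigma$. We write $\sigma$ for surface measure, $Q(x,r)$ for a ball, and $\delta(x)$ for the distance to $\partial\Omega$.

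We fix a length $H\ge h$ and a constant $M$, and assume the following.

**(A1)** For every ball $Q$ of radius $2H$, the set $\Sigma\cap Q$ lies in a closed set $S$ such that

$$M^{-1}r^{d-1}\le\sigma(S\cap Q(x,r))\le Mr^{d-1}\qquad(x\in S,\ r>0),$$

and such that the maximal Riesz transform

$$R_*\varphi(y)=\sup_{t>0}\Big|\int_{S\setminus Q(y,t)}\frac{y-y'}{|y-y'|^d}\,\varphi(y')\,d\sigma(y')\Big|$$

satisfies $\|R_*\varphi\|_{L^2(S)}\le M\|\varphi\|_{L^2(S)}$.

**(A2)** Hardy's inequality $\|v/\delta\|^2\le M\|\nabla v\|^2$ holds on $H_0^1(\Omega)$.

For the two-level method only, we also assume:

**(A3)** Each interface has diameter at most $H$, and each ball of radius $2H$ meets at most $M$ interfaces.

Assumption (A2) holds on every bounded Lipschitz domain [28]. The Riesz transform is bounded on Lipschitz graphs [9], on Ahlfors regular curves [11], and on all uniformly rectifiable sets [12]. Hence (A1) holds whenever each $\Sigma\cap Q$ is covered by a bounded number of Lipschitz graphs, in arbitrary directions and with bounded constants. In the plane, a bounded number of curves with length $O(r)$ in every disc of radius $r$ suffices, so interfaces may be jagged at the scale of the mesh.

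In particular, $M$ is independent of $h$ for any fixed polyhedral decomposition. It is also independent of $H$ and $J$ for uniformly Lipschitz subdomains with diameters comparable to $H$ and at most $H$.

From now on, $c>0$ and the constants hidden in $\lesssim$ depend only on $M$, the polynomial degree, and the shape regularity and quasi-uniformity of the mesh.

### 3.3. The one-level algorithm

Let $V_j$ consist of the restrictions of $V_h$ to $\Omega_j$, and let $W=V_1\times\dots\times V_J$. We regard elements of $W$ as discontinuous functions on $\Omega$, and apply $D$ and $\nabla$ to such functions elementwise. On each face we fix a unit normal $n$. The jump $[u]$ is the value on the side into which $n$ points minus the value on the other side. On $\partial\Omega$, the jump means the trace. Define

$$a(u,v)=(Du,Dv)+\eta(u,v),\qquad \|u\|_*^2=\|Du\|^2+H^{-2}\|u\|^2,$$

and the local length scale

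$$\ell(x)=\min\{H,\ h+\delta(x)\}.$$

Let $\Lambda_{ij}$ be the space of traces of $V_h$ on $\Gamma_{ij}$. An interface datum is a family $g=(g_{ji})$ with one $g_{ji}\in\Lambda_{ij}$ for each ordered pair of neighbors. These data form a space $\Lambda$ with scalar product

$$\langle g,g'\rangle=\sum_{(j,i)}\int_{\Gamma_{ij}}\Big(\frac1\ell\,g_{ji}\cdot\overline{g'_{ji}}+h\,\nabla_\tau g_{ji}\cdot\overline{\nabla_\tau g'_{ji}}\Big)d\sigma\tag{3.4}$$

and norm $\|\cdot\|_\Lambda$. The trace operator $B$ and the exchange operator $\Pi$ are

$$(Bu)_{ji}=u_j|_{\Gamma_{ij}},\qquad(\Pi g)_{ji}=g_{ij}.$$

Given $\kappa>0$, $\theta\in(0,1)$ and $g^0\in\Lambda$, the algorithm computes $u^n\in W$ and $g^{n+1}\in\Lambda$ from

$$a(u^n,v)+\kappa\langle Bu^n,Bv\rangle=(f,v)+\kappa\langle g^n,Bv\rangle\qquad\forall v\in W,\tag{3.5}$$

$$g^{n+1}=(1-\theta)g^n+\theta\,\Pi(2Bu^n-g^n).\tag{3.6}$$

This is the variational form of the relaxed parallel Schwarz method with transmission operator

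$$\partial_n+\mathcal T_n+\kappa/\ell-\kappa h\Delta_\tau .$$

For $\eta>0$, (3.5) consists of $J$ independent Hermitian positive definite problems. Elementwise integration by parts gives, with $n_j$ the outer normal of $\Omega_j$,

$$(Du,Dv)_{\Omega_j}=(\nabla u,\nabla v)_{\Omega_j}+\sum_i\int_{\Gamma_{ij}}\mathcal T_{n_j}u\cdot\bar v\,d\sigma\qquad(u,v\in V_j).$$

The subdomain matrices therefore differ from the usual Neumann matrices only in entries coupling nodes of one interface face. In practice one stores the functionals $\langle g^n,\cdot\rangle$, so that no interface matrix is inverted.

### 3.4. The two-level algorithm

Call $\Gamma_{ij}$ *interior* if its distance from $\partial\Omega$ is at least $H$. Let $\widetilde W\subset W$ consist of the functions whose two traces have the same mean on every interior interface. Let $\widetilde\Lambda\subset\Lambda$ consist of the data with mean zero on these interfaces, and let $\widetilde Bu$ be obtained from $Bu$ by subtracting the means there. Since $\ell=H$ on interior interfaces, $\widetilde Bu$ is the orthogonal projection of $Bu$ onto $\widetilde\Lambda$.

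The two-level algorithm is (3.5)–(3.6) with $\widetilde W,\widetilde\Lambda,\widetilde B$ in place of $W,\Lambda,B$. As in FETI-DP, (3.5) then splits into independent subdomain problems with vanishing means and one coarse problem. The latter has at most $d-1$ complex unknowns per interface.

## 4. An extension theorem for jumps

For $u\in W$ put

$$N(u)^2=\int_\Sigma\Big(\frac1\ell|[u]|^2+h|\nabla_\tau[u]|^2\Big)d\sigma .$$

We seek a finite element function with the same jumps as $u$ whose energy is bounded by $N(u)^2$. For the energy $\|\nabla w\|^2$ this is impossible uniformly in $h$, because $N$ does not control the $H^{1/2}$ seminorm of the jump. For the energy $\|Dw\|^2$, Cauchy integrals provide such a function.

### 4.1. Cauchy integrals

We need two lemmas of a standard kind. In both, $S$ is a set as in (A1) and $U_t=\{x:\operatorname{dist}(x,S)<t\}$.

**Lemma 4.1.** *Let $\varphi\in L^2(S)$ have compact support, and let $F(x)=\int_S\frac{x-y}{|x-y|^d}\varphi(y)\,d\sigma(y)$ for $x\notin S$. Then, for all $t>0$,*

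$$\int_{U_t}|F|^2\lesssim t\,\|\varphi\|_{L^2(S)}^2,\qquad\int_{\mathbb R^d\setminus U_t}|\nabla F|^2\lesssim t^{-1}\|\varphi\|_{L^2(S)}^2 .$$

*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $S$, and put $\Psi=R_*\varphi+\mathcal M\varphi$. Then $\|\Psi\|_{L^2(S)}\lesssim\|\varphi\|_{L^2(S)}$.

Let $s=\operatorname{dist}(x,S)>0$ and $y\in S\cap Q(x,2s)$. The part of $F(x)$ coming from $Q(y,4s)$ is $\lesssim\mathcal M\varphi(y)$. The rest differs from the truncated Riesz transform at $y$ by at most a constant times

$$\int_{S\setminus Q(y,4s)}\frac{s\,|\varphi(y')|}{|y-y'|^d}\,d\sigma(y')\lesssim\mathcal M\varphi(y).$$

Thus $|F(x)|\lesssim\Psi(y)$. Since $\sigma(S\cap Q(x,2s))\ge s^{d-1}/M$, averaging over $y$ gives

$$|F(x)|^2\lesssim t^{1-d}\int_{S\cap Q(x,2t)}\Psi^2\,d\sigma\qquad\text{for }x\in U_t\setminus U_{t/2}.$$

By Fubini's theorem, the integral of $|F|^2$ over this shell is $\lesssim t\|\varphi\|^2_{L^2(S)}$. Summing over $t,t/2,t/4,\dots$ proves the first bound, since $S$ has volume zero.

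The function $F$ is harmonic outside $S$. The interior gradient estimate therefore gives

$$\int_{U_{2t}\setminus U_t}|\nabla F|^2\lesssim t^{-2}\int_{U_{3t}}|F|^2\lesssim t^{-1}\|\varphi\|^2_{L^2(S)}.$$

Summing over $t,2t,4t,\dots$ proves the second bound. ∎

Let $E(x)=\gamma(x)^*/(\omega_d|x|^d)$, where $\omega_d$ is the area of the unit sphere. This is $\sum_k\gamma_k^*\partial_k$ applied to the fundamental solution of $\Delta$. By (3.2), both $\sum_k\gamma_k\partial_kE$ and $\sum_k(\partial_kE)\gamma_k$ equal the Dirac mass times $I$.

**Lemma 4.2.** *Let $y$ have compact support in $\Omega$, be smooth up to the boundary on each element, and have jumps supported in $\Sigma\cap S$. Put*

$$\Phi(x)=\int_\Sigma E(x-x')\,\gamma(n(x'))\,[y](x')\,d\sigma(x').$$

*Then $y-\Phi\in H^1_{\rm loc}(\mathbb R^d)$. Outside $\Sigma\cap S$ we have $D\Phi=0$ and*

$$\partial_m\Phi(x)=\sum_k\int_\Sigma E(x-x')\,\gamma_k\,(n_k\partial_m-n_m\partial_k)[y](x')\,d\sigma(x').\tag{4.1}$$

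*Proof.* In this proof $\partial_k$ is the distributional derivative and $\partial_k^h$ the elementwise one. We have $\partial_ky=\partial_k^hy+\mu_k$, where $\mu_k=n_k[y]\sigma$. The same formula applies to $\partial_k^hy$, with jumps over all faces of the mesh. The identity $\partial_m\partial_ky=\partial_k\partial_my$ then yields

$$\partial_m\mu_k-\partial_k\mu_m=\big(n_k[\partial^h_my]-n_m[\partial^h_ky]\big)\sigma=:\nu_{km}.$$

On each face, $n_k\partial_m-n_m\partial_k$ is a tangential derivative. So the density of $\nu_{km}$ is $(n_k\partial_m-n_m\partial_k)[y]$, and it vanishes outside $\Sigma\cap S$.

Since $\Phi=\sum_kE\gamma_k*\mu_k$, we obtain $D\Phi=\sum_k\gamma_k\mu_k$ and

$$\partial_m\Phi=\sum_kE\gamma_k*(\partial_k\mu_m+\nu_{km})=\mu_m+\sum_kE\gamma_k*\nu_{km}.$$

By Lemma 4.1, $\Phi$ and the last sum are locally square integrable. The measure $\mu_m$ cancels in $\partial_m(y-\Phi)$, and all claims follow. ∎

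Formula (4.1) is the reason why cross points need no special care. Differentiating the Cauchy integral of a single interface would produce singular terms at its ends. These terms cancel in the sum, because all the densities are jumps of one function.

### 4.2. The extension

We first localize at the scale $\ell$. By Vitali's covering lemma, there is a finite family of balls $Q=Q(x_Q,r_Q)$, with $x_Q\in\overline\Omega$ and $r_Q=\ell(x_Q)/10$, such that the balls $\frac12Q$ cover $\overline\Omega$ and the balls $\frac1{10}Q$ are disjoint.

The function $\ell$ is 1-Lipschitz and at least $h$. Consequently $7r_Q\le\ell\le13r_Q$ on $3Q$, the function $\ell$ varies by at most a factor two on an element, and each element meets a bounded number of the balls $3Q$. Choose smooth functions $\chi_Q\ge0$, compactly supported in $Q$, with $\sum\chi_Q=1$ on $\overline\Omega$ and $|\nabla\chi_Q|\lesssim r_Q^{-1}$.

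We also use two finite element operators. For an elementwise polynomial $y$, let $\mathcal Ay\in V_h$ take the average of the values of $y$ at each interior node, and zero at boundary nodes. On each element $K$ it satisfies (see [22])

$$\|y-\mathcal Ay\|_{L^2(K)}^2\lesssim h\sum_{F\cap K\ne\emptyset}\|[y]\|_{L^2(F)}^2,\tag{4.2}$$

where $F$ runs over all faces, including those on $\partial\Omega$. Next, let $\pi$ be the elementwise $L^2$ projection onto polynomials of the degree of $V_h$. On each element,

$$h^{-1}\|y-\pi y\|\lesssim\|\nabla(y-\pi y)\|\lesssim\min\{\|\nabla y\|,\ h\|\nabla^2y\|\}.\tag{4.3}$$

**Theorem 4.3** (extension of jumps). *Assume* (A1). *For every $u\in W$ there is $w\in W$ such that $u-w\in V_h$ and*

$$\|w\|_*+\|Bw\|_\Lambda\lesssim N(u).$$

*Proof.* Let $\Omega_\Sigma$ be the union of the elements with a face in $\Sigma$. For functions that are $H^1$ on each element, define

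$$|||y|||^2=\|Dy\|^2+\|y/\ell\|^2+\|\nabla(y-\pi y)\|^2+\int_{\Omega_\Sigma}\Big(|\nabla y|^2+\frac{|y|^2}{h\ell}\Big).$$

By (4.3) and $\ell\ge h$,

$$|||y|||\lesssim\|\nabla y\|+h^{-1}\|y\|.\tag{4.4}$$

We first construct a function $\hat w$, not necessarily piecewise polynomial, with

$$u-\hat w\in H_0^1(\Omega),\qquad|||\hat w|||\lesssim N(u).\tag{4.5}$$

*Step 1: balls with $3Q\subset\Omega$.* Write $r=r_Q$, and let $N_Q^2$ be the part of the integral $N(u)^2$ taken over $\Sigma\cap Q$. Let $S$ be the set given by (A1) for $Q(x_Q,2H)$. This last ball contains every element that meets $3Q$. Since $r\ge h/10$, the function $y=\chi_Qu$ satisfies

$$\|[y]\|_{L^2(\Sigma)}^2\lesssim rN_Q^2,\qquad\|\nabla_\tau[y]\|_{L^2(\Sigma)}^2\lesssim h^{-1}N_Q^2 .$$

Let $\Phi$ be its Cauchy integral from Lemma 4.2. Applying Lemma 4.1 to $\Phi$ and to (4.1) gives

$$\int_{U_t}|\Phi|^2\lesssim trN_Q^2,\qquad\int_{U_t}|\nabla\Phi|^2\lesssim\frac thN_Q^2,\qquad\int_{\mathbb R^d\setminus U_h}|\nabla^2\Phi|^2\lesssim\frac{N_Q^2}{h^2}.\tag{4.6}$$

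Choose a smooth $\zeta$ with compact support in $3Q$, equal to one on $Q$, with $|\nabla^m\zeta|\lesssim r^{-m}$ for $m\le2$. Put $w_Q=\zeta\Phi$. Then

$$\chi_Qu-w_Q=\zeta(y-\Phi)\in H_0^1(\Omega).$$

If $Q$ does not meet $\Sigma$, then $w_Q=0$. Otherwise $3Q\subset U_{4r}$, and since $D\Phi=0$ in each element,

$$\|Dw_Q\|^2+\|w_Q/\ell\|^2\lesssim r^{-2}\int_{U_{4r}}|\Phi|^2\lesssim N_Q^2 .$$

For the other two terms of $|||w_Q|||^2$, divide the elements meeting $3Q$ into those that meet $U_h$ and those that do not. Elements of the first kind lie in $U_{2h}$, and they include all those in $\Omega_\Sigma$. By (4.3) and (4.6), their contribution is at most a constant times

$$\int_{U_{2h}}\Big(|\nabla\Phi|^2+\frac{|\Phi|^2}{r^2}+\frac{|\Phi|^2}{hr}\Big)\lesssim N_Q^2 .$$

Elements of the second kind contribute only to $\|\nabla(w_Q-\pi w_Q)\|^2$. By (4.3) and (4.6), their contribution is at most a constant times

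$$h^2\int_{\mathbb R^d\setminus U_h}|\nabla^2\Phi|^2+h^2\int_{U_{4r}}\Big(\frac{|\nabla\Phi|^2}{r^2}+\frac{|\Phi|^2}{r^4}\Big)\lesssim\Big(1+\frac hr+\frac{h^2}{r^2}\Big)N_Q^2 .$$

Thus $|||w_Q|||\lesssim N_Q$.

*Step 2: the remaining balls.* For these, $\delta(x_Q)<3r_Q\le\frac3{10}(h+\delta(x_Q))$, which implies $\delta<h$ on $Q$. Let $\chi_0$ be the sum of their $\chi_Q$, and put $w_0=\chi_0(u-\mathcal Au)$. Then $\chi_0u-w_0=\chi_0\mathcal Au\in H_0^1(\Omega)$. By (4.4), an inverse inequality and (4.2),

$$|||w_0|||^2\lesssim h^{-1}\int_{\Sigma\cap\{\delta\le3h\}}|[u]|^2\,d\sigma\lesssim N(u)^2,$$

because $\ell\le4h$ on the domain of integration.

Now put $\hat w=w_0+\sum w_Q$. On each element only a bounded number of these terms are nonzero, and $\sum N_Q^2\lesssim N(u)^2$. This proves (4.5).

*Step 3: return to finite elements.* The elementwise polynomial

$$y=u-\pi\hat w=(u-\hat w)+(\hat w-\pi\hat w)$$

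has the same jumps as $\hat w-\pi\hat w$ on every face, including boundary faces. The trace inequality on elements, (4.3) and (4.5) give

$$h^{-1}\sum_F\|[y]\|^2_{L^2(F)}\lesssim\|\nabla(\hat w-\pi\hat w)\|^2\lesssim N(u)^2 .$$

By (4.2) and an inverse inequality,

$$\|\nabla(y-\mathcal Ay)\|+h^{-1}\|y-\mathcal Ay\|\lesssim N(u).$$

Define $w=u-\mathcal Ay\in W$. Then $u-w\in V_h$ and

$$w-\hat w=(\pi\hat w-\hat w)+(y-\mathcal Ay).$$

Hence $|||w|||\lesssim N(u)$ by (4.3)–(4.5). Since $\ell\le H$, this bounds $\|w\|_*$. Finally, the trace inequality for polynomials bounds $\|Bw\|_\Lambda^2$ by a constant times the integral over $\Omega_\Sigma$ in $|||w|||^2$. ∎

### 4.3. Traces of conforming functions

**Lemma 4.4.** *Under* (A1) *and* (A2), *every $v\in V_h$ satisfies $\|Bv\|_\Lambda\lesssim\|v\|_*$. If* (A3) *holds as well, then $\|\widetilde Bv\|_\Lambda\lesssim\|Dv\|$.*

*Proof.* By (3.3), $\|Dv\|=\|\nabla v\|$. The trace inequality for polynomials gives $h\|\nabla_\tau v\|^2_{L^2(\Sigma)}\lesssim\|\nabla v\|^2$, so only the first term of (3.4) needs attention. Extend $v$ by zero. For a set $S$ with the upper measure bound of (A1), we have

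$$\int_S|\varphi|\,d\sigma\lesssim\int_{\mathbb R^d}|\nabla\varphi|\tag{4.7}$$

for all compactly supported Lipschitz functions $\varphi$ [27, section 1.4]. Apply this to $\chi_Q|v|^2$, divide by $r_Q$, and sum. For any $\Sigma'\subset\Sigma$ we obtain

$$\int_{\Sigma'}\frac{|v|^2}{\ell}\,d\sigma\lesssim\|\nabla v\|^2+\int_\omega\frac{|v|^2}{\ell^2},\tag{4.8}$$

where $\omega$ is the union of the balls $Q$ meeting $\Sigma'$. Since $1/\ell\le1/H+1/\delta$, the first claim follows from (A2).

Now assume (A3), and let $\Sigma'$ be the union of the interfaces that are not interior. On $\omega$ we then have $\delta\le3H$ and hence $\ell\ge\delta/3$. By (A2), the right side of (4.8) is $\lesssim\|\nabla v\|^2$.

For an interior interface $\Gamma$, choose $x\in\Gamma$, and let $v_0$ be the mean of $v$ over $Q(x,2H)$. Apply (4.7) to $|v-v_0|^2$ times a cutoff, and use Poincaré's inequality on the ball. This gives

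$$H^{-1}\int_\Gamma|v-v_0|^2\,d\sigma\lesssim\int_{Q(x,2H)}|\nabla v|^2 .$$

The left side can only decrease when $v_0$ is replaced by the mean over $\Gamma$. By (A3), no point lies in more than $M$ of these balls, and summation completes the proof. ∎

## 5. Convergence

### 5.1. The error equation

In this subsection $W,\Lambda,B$ stand for either the one-level or the two-level objects. With section 5.4 in mind, we allow any $\kappa\in\mathbb C\setminus\{0\}$ and any sesquilinear form $a$ on $W$. We require only that (3.5) be uniquely solvable, and that $u_h\in V_h$ satisfy $a(u_h,v)=(f,v)$ on $V_h$.

The operators $P^\pm=\frac12(I\pm\Pi)$ are complementary orthogonal projections on $\Lambda$. In both settings,

$$\|P^-Bu\|_\Lambda^2=\tfrac12N(u)^2,\qquad\ker P^-B=V_h .$$

Theorem 4.3 also holds in both settings, because $w$ has the same jumps as $u$ and subtracting means does not increase the norm. Put

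$$\Lambda_0=\operatorname{ran}P^+\oplus\operatorname{ran}P^-B .$$

**Lemma 5.1.** *For every $g^0$, the iteration* (3.5)–(3.6) *has a fixed point $g^*$ with $g^0-g^*\in\Lambda_0$ for which the solution of* (3.5) *is $u_h$.*

*Proof.* The functional $v\mapsto a(u_h,v)-(f,v)$ vanishes on $\ker P^-B$. It therefore equals $\kappa\langle\lambda^*,Bv\rangle$ for some $\lambda^*\in\operatorname{ran}P^-B$.

Let $g^\perp$ be the component of $g^0$ orthogonal to $\Lambda_0$. Then $\Pi g^\perp=-g^\perp$, and $\langle g^\perp,Bv\rangle=0$ for all $v\in W$. Put $g^*=Bu_h+\lambda^*+g^\perp$. With this datum $u_h$ solves (3.5), and

$$\Pi(2Bu_h-g^*)=\Pi(Bu_h-\lambda^*-g^\perp)=g^*.$$

Finally, $Bu_h+\lambda^*\in\Lambda_0$, so $g^0-g^*\in\Lambda_0$. ∎

The component $g^\perp$ represents the familiar redundancy of interface data at cross points [20], [29]. It has no effect on the iterates $u^n$.

We write $e^n=g^n-g^*$. For a fixed $n$, abbreviate

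$$u=u^n-u_h,\qquad\lambda=e^n-Bu,\qquad\varepsilon^2=\|P^-Bu\|_\Lambda^2+\|P^+\lambda\|_\Lambda^2 .$$

Then (3.5) gives

$$a(u,v)=\kappa\langle\lambda,Bv\rangle\qquad\forall v\in W.\tag{5.1}$$

Thus $\varepsilon$ measures the mismatch of the traces and of the conormal derivatives.

**Lemma 5.2.** *Assume* (A1). *For all $n$ we have $e^n\in\Lambda_0$,*

$$\|e^{n+1}\|_\Lambda^2=\|e^n\|_\Lambda^2-4\theta\operatorname{Re}\frac{a(u,u)}\kappa-4\theta(1-\theta)\,\varepsilon^2,\tag{5.2}$$

*and*

$$\|e^n\|_\Lambda\lesssim\varepsilon+\|Bu\|_\Lambda+\frac1{|\kappa|}\sup_{0\neq w\in W}\frac{|a(u,w)|}{\|w\|_*}.\tag{5.3}$$

*Moreover, $u$ has a decomposition*

$$u=v+w,\qquad v\in V_h,\qquad\|w\|_*+\|Bw\|_\Lambda\lesssim\varepsilon .\tag{5.4}$$

*Proof.* We have $e^n=Bu+\lambda$ and $e^{n+1}=(1-\theta)e^n+\theta\hat e$, where $\hat e=\Pi(Bu-\lambda)$. Hence

$$e^n-\hat e=2P^-Bu+2P^+\lambda\in\Lambda_0,$$

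and $e^n\in\Lambda_0$ follows by induction. This vector has norm $2\varepsilon$. By (5.1),

$$\|e^n\|_\Lambda^2-\|\hat e\|_\Lambda^2=4\operatorname{Re}\langle\lambda,Bu\rangle=4\operatorname{Re}\frac{a(u,u)}\kappa.$$

Inserting these two facts into

$$\|e^{n+1}\|_\Lambda^2=(1-\theta)\|e^n\|_\Lambda^2+\theta\|\hat e\|_\Lambda^2-\theta(1-\theta)\|e^n-\hat e\|_\Lambda^2$$

gives (5.2).

Since $e^n\in\Lambda_0$, the vector $P^-\lambda=P^-e^n-P^-Bu$ lies in the range of $P^-B$. By Theorem 4.3, it equals $P^-Bw'$ for some $w'\in W$ with $\|w'\|_*+\|Bw'\|_\Lambda\lesssim\|P^-\lambda\|_\Lambda$. Testing (5.1) with $w'$ gives

$$\|P^-\lambda\|_\Lambda^2=\kappa^{-1}a(u,w')-\langle P^+\lambda,Bw'\rangle .$$

This bounds $\|P^-\lambda\|_\Lambda$ by a constant times the first and third terms on the right of (5.3). Since $e^n=Bu+P^+\lambda+P^-\lambda$, (5.3) follows. The decomposition (5.4) is Theorem 4.3 applied to $u$. ∎

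### 5.2. The one-level method

**Theorem 5.3** (mesh independence). *Assume* (A1), (A2) *and $0<\eta\le H^{-2}$. Choose $\kappa=\sqrt\eta H$ and $\theta\in(0,1)$. Then, for every $g^0$, the one-level method satisfies*

$$\|e^{n+1}\|_\Lambda\le\big(1-c\,\theta(1-\theta)\sqrt\eta H\big)\|e^n\|_\Lambda,\qquad\|u^n-u_h\|_*\le\frac{\|e^n\|_\Lambda}{2\sqrt\kappa},$$

*with $c>0$ independent of $h$, $H$, $J$, $\eta$ and $\theta$.*

*Proof.* Since $\kappa\le1$,

$$\kappa^2\|y\|_*^2\le a(y,y)\le\|y\|_*^2\qquad\forall y\in W.\tag{5.5}$$

By (5.4) and Lemma 4.4,

$$\|Bu\|_\Lambda\lesssim\varepsilon+\|v\|_*\lesssim\varepsilon+\|u\|_*\le\varepsilon+\kappa^{-1}a(u,u)^{1/2}.$$

By the Cauchy–Schwarz inequality and (5.5), the supremum in (5.3) is at most $a(u,u)^{1/2}$. Therefore

$$\kappa\|e^n\|_\Lambda^2\lesssim\kappa\varepsilon^2+\kappa^{-1}a(u,u)\le\varepsilon^2+\kappa^{-1}a(u,u).$$

By (5.2), $\|e^n\|_\Lambda^2-\|e^{n+1}\|_\Lambda^2$ is at least $4\theta(1-\theta)$ times the right side. This proves the contraction.

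For the second bound, use (5.5) together with $4a(u,u)/\kappa=\|e^n\|_\Lambda^2-\|\hat e\|_\Lambda^2\le\|e^n\|_\Lambda^2$. ∎

At distance at least $H$ from $\partial\Omega$, the parameters in (1.1) are $p=\sqrt\eta$ and $q=\sqrt\eta\,Hh$. The first is the zeroth order Taylor value of [16].

The norm on $\Lambda$ depends on $h$, but this hides no growth of the initial error. If $g^0=0$, then $e^0=-(Bu_h+\lambda^*)$. Testing the definition of $\lambda^*$ with an extension from Theorem 4.3, and using Lemma 4.4, gives

$$\|e^0\|_\Lambda\lesssim\kappa^{-1}\big(a(u_h,u_h)^{1/2}+H\|f\|\big).$$

So the number of iterations needed for a given $L^2$ accuracy is bounded independently of $h$. The broken $H^1$ error decays with the same factor, with an additional prefactor $O(H/h)$ from the inverse inequality.

For fixed $\Omega$ and $\eta$ and subdomains of diameter about $H$, the order $1/H$ of the iteration count cannot be improved by any method that only exchanges data between neighbors. Indeed, starting from zero, the $n$th iterate vanishes on all subdomains more than $n$ steps away from the support of $f$.

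Finally, (A1) remains true when $H$ is decreased. If the subdomains are larger than $\eta^{-1/2}$ and $h\le\eta^{-1/2}$, we may therefore take $H=\eta^{-1/2}$. The factor is then $1-c\,\theta(1-\theta)$, without a coarse space.

### 5.3. The two-level method compared to FETI-DP

**Theorem 5.4** (scalability without logarithms). *Assume* (A1)–(A3) *and $0\le\eta\le H^{-2}$. Choose $\kappa=1$ and $\theta\in(0,1)$. Then the two-level method is well defined, and for every $g^0$,*

$$\|e^{n+1}\|_\Lambda\le\big(1-c\,\theta(1-\theta)\big)\|e^n\|_\Lambda,$$

$$\|D(u^n-u_h)\|+\frac{\|u^n-u_h\|}{H+\operatorname{diam}\Omega}\lesssim\|e^n\|_\Lambda,$$

*with constants independent of $h$, $H$, $J$, $\eta$ and $\theta$.*

*Proof.* Suppose that $y\in\widetilde W$ and $a(y,y)+\|\widetilde By\|_\Lambda^2=0$. Then $P^-\widetilde By=0$, so $y\in V_h$, and (3.3) gives $y=0$. Thus (3.5) is uniquely solvable.

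By (5.4) and the second part of Lemma 4.4,

$$\|\widetilde Bu\|_\Lambda\lesssim\varepsilon+\|Dv\|\lesssim\varepsilon+\|Du\|\le\varepsilon+a(u,u)^{1/2}.$$

Since $\eta\le H^{-2}$, the supremum in (5.3) is again at most $a(u,u)^{1/2}$. Hence $\|e^n\|_\Lambda^2\lesssim\varepsilon^2+a(u,u)$, and (5.2) gives the contraction.

The proof of Lemma 5.2 also shows that $4a(u,u)\le\|e^n\|_\Lambda^2$ and $\varepsilon\le\|e^n\|_\Lambda$. The first of these bounds $\|Du\|$. For $\|u\|$, use (5.4), with $\|w\|\lesssim H\varepsilon$ and Poincaré's inequality for $v$. ∎

An iteration consists of one constrained solve per subdomain and one coarse solve. Preconditioned FETI-DP needs an additional Dirichlet solve per subdomain, although it works in real arithmetic. Its logarithms arise when traces in $H^{1/2}$ are cut into pieces belonging to single interfaces. In the norm (3.4) this cutting costs nothing, and Theorem 4.3 shows that this norm is strong enough once the energy is split by means of $D$.

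### 5.4. Variable coefficients and Helmholtz problems

Consider now

$$-\nabla\cdot(\alpha\nabla u)+\eta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{5.6}$$

where $\alpha\in W^{2,\infty}(\Omega)$ is real with a positive lower bound, and $\eta\in L^\infty(\Omega;\mathbb C)$ satisfies $\operatorname{Im}\eta\le0$. The real part of $\eta$ may have any sign, so this includes Helmholtz problems with or without absorption. On $W$ we use the form

$$a(u,v)=\big(D(\sqrt\alpha\,u),D(\sqrt\alpha\,v)\big)+\big((\eta+\sqrt\alpha\,\Delta\sqrt\alpha)\,u,v\big).\tag{5.7}$$

For $u,v\in H_0^1(\Omega)$, (3.3) and an integration by parts show that this equals $(\alpha\nabla u,\nabla v)+(\eta u,v)$. The Galerkin solution is therefore the usual one. By the product rule, there is a constant $A$, depending only on $\alpha$, $\eta$ and $H$, with

$$|a(u,v)|\le A\|u\|_*\|v\|_*\qquad\forall u,v\in W .$$

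Let $\beta$ be the inf-sup constant of the undecomposed discrete problem,

$$\beta=\inf_{0\neq v\in V_h}\ \sup_{0\neq \varphi\in V_h}\frac{|a(v,\varphi)|}{\|v\|_*\|\varphi\|_*}.$$

On $V_h$, the norm $\|\cdot\|_*$ is a weighted $H^1$ norm. If (5.6) is uniquely solvable, then $\beta$ is bounded below as $h\to0$ [31].

**Theorem 5.5.** *Assume* (A1), (A2) *and $\beta>0$. Choose $\kappa=-\mathrm i$ and $\theta\in(0,1)$. Then the one-level method with the form* (5.7) *is well defined, and for every $g^0$,*

$$\|e^{n+1}\|_\Lambda\le\Big(1-c\,\theta(1-\theta)\frac{\beta^2}{(1+A)^4}\Big)\|e^n\|_\Lambda,\qquad\|u^n-u_h\|_*\lesssim\frac{1+A}\beta\|e^n\|_\Lambda .$$

*Proof.* We have $\operatorname{Im}a(y,y)\le0$ on $W$. If $y$ solves (3.5) with zero right side, then testing with $y$ and taking imaginary parts gives $By=0$. Hence $y\in V_h$ and $a(y,\cdot)=0$ on $V_h$, so $y=0$. Thus (3.5) is uniquely solvable.

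Moreover, $\operatorname{Re}(a(u,u)/\kappa)=-\operatorname{Im}a(u,u)\ge0$. In particular, $\|\hat e\|_\Lambda\le\|e^n\|_\Lambda$ and $\varepsilon\le\|e^n\|_\Lambda$.

Write $u=v+w$ as in (5.4). For $\varphi\in V_h$ we have $B\varphi=P^+B\varphi$. So (5.1) and Lemma 4.4 give

$$|a(v,\varphi)|\le|\langle P^+\lambda,B\varphi\rangle|+|a(w,\varphi)|\lesssim(1+A)\,\varepsilon\,\|\varphi\|_* .$$

Therefore $\|v\|_*\lesssim(1+A)\varepsilon/\beta$. Since $\beta\le A$, it follows from (5.4) and Lemma 4.4 that

$$\|u\|_*+\|Bu\|_\Lambda\lesssim(1+A)\,\varepsilon/\beta .$$

This proves the second claim. Inserting it into (5.3) gives $\|e^n\|_\Lambda\lesssim(1+A)^2\varepsilon/\beta$, and (5.2) gives the first. ∎

The bound is uniform in $h$ for a fixed well-posed problem and fine enough meshes. We make no claim of uniformity in the wave number.

In [8], mesh independence is obtained from an impedance that is uniformly equivalent to the $H^{1/2}$ scalar product. The local impedance (3.4) does not have this property. There is no conflict, because the subdomain forms here are not the usual ones.

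## 6. Conclusion

Local transmission conditions need not make a Schwarz method slow down under mesh refinement. With the first order term $\mathrm i\partial_\tau$, or its analogue in three dimensions, and with relaxation, Lions' method for the Dirichlet problem converges independently of $h$ on decompositions with cross points. With interface averages as coarse constraints, it also converges independently of the number of subdomains, and no logarithmic factor remains.

Our analysis requires quasi-uniform meshes and Dirichlet conditions on the outer boundary. It does not cover discontinuous or anisotropic leading coefficients. The constants are not explicit and we report no computations. The mesh size at which the gain in iterations outweighs the cost of the complex unknowns remains to be determined.

## References

[1] P. R. S. Antunes, R. D. Benguria, V. Lotoreichik, and T. Ourmières-Bonafos, *A variational formulation for Dirac operators in bounded domains. Applications to spectral geometric inequalities*, Comm. Math. Phys., 386 (2021).

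[2] A. Axelsson, R. Grognard, J. Hogan, and A. McIntosh, *Harmonic analysis of Dirac operators on Lipschitz domains*, in Clifford Analysis and Its Applications, Kluwer, 2001.

[3] A. Bendali and Y. Boubendir, *Non-overlapping domain decomposition method for a nodal finite element method*, Numer. Math., 103 (2006).

[4] S. C. Brenner, *Analysis of two-dimensional FETI-DP preconditioners by the standard additive Schwarz framework*, Electron. Trans. Numer. Anal., 16 (2003).

[5] B. Chaudet-Dumas and M. J. Gander, *Cross-points in the Dirichlet-Neumann method II: A geometrically convergent variant*, arXiv:2307.09204.

[6] W. Chen, X. Xu, and S. Zhang, *On the optimal convergence rate of a Robin-Robin domain decomposition method*, arXiv:1112.4327.

[7] X. Claeys, *Coarse space preconditioning for generalized optimized Schwarz methods. Part I: Continuous case*, arXiv:2608.08505.

[8] X. Claeys and E. Parolin, *Robust treatment of cross-points in optimized Schwarz methods*, Numer. Math., 151 (2022); arXiv:2003.06657.

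[9] R. R. Coifman, A. McIntosh, and Y. Meyer, *L'intégrale de Cauchy définit un opérateur borné sur $L^2$ pour les courbes lipschitziennes*, Ann. of Math., 116 (1982).

[10] F. Collino, S. Ghanemi, and P. Joly, *Domain decomposition method for harmonic wave propagation: A general presentation*, Comput. Methods Appl. Mech. Engrg., 184 (2000).

[11] G. David, *Opérateurs intégraux singuliers sur certaines courbes du plan complexe*, Ann. Sci. École Norm. Sup., 17 (1984).

[12] G. David and S. Semmes, *Analysis of and on Uniformly Rectifiable Sets*, AMS, 1993.

[13] B. Després, *Décomposition de domaine et problème de Helmholtz*, C. R. Acad. Sci. Paris Sér. I, 311 (1990).

[14] J. Duran, *The $\bar\partial$-Robin Laplacian*, arXiv:2507.16895.

[15] C. Farhat, M. Lesoinne, P. Le Tallec, K. Pierson, and D. Rixen, *FETI-DP: A dual-primal unified FETI method, part I*, Internat. J. Numer. Methods Engrg., 50 (2001).

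[16] M. J. Gander, *Optimized Schwarz methods*, SIAM J. Numer. Anal., 44 (2006), pp. 699–731.

[17] M. J. Gander and O. Dubois, *Optimized Schwarz methods for a diffusion problem with discontinuous coefficient*, Numer. Algorithms, 69 (2015).

[18] M. J. Gander and G. H. Golub, *A non-overlapping optimized Schwarz method which converges with arbitrarily weak dependence on $h$*, in Proceedings of the 14th International Conference on Domain Decomposition Methods, 2003.

[19] M. J. Gander and F. Kwok, *Best Robin parameters for optimized Schwarz methods at cross points*, SIAM J. Sci. Comput., 34 (2012).

[20] M. J. Gander and K. Santugini-Repiquet, *Cross-points in domain decomposition methods with a finite element discretization*, arXiv:1404.4698.

[21] C. Japhet, *Optimized Krylov-Ventcell method. Application to convection-diffusion problems*, in Proceedings of the 9th International Conference on Domain Decomposition Methods, 1998.

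[22] O. A. Karakashian and F. Pascal, *A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems*, SIAM J. Numer. Anal., 41 (2003).

[23] P.-L. Lions, *On the Schwarz alternating method III: A variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, 1990.

[24] S. Loisel, *Condition number estimates for the nonoverlapping optimized Schwarz method and the 2-Lagrange multiplier method for general domains and cross points*, SIAM J. Numer. Anal., 51 (2013).

[25] S. H. Lui, *A Lions non-overlapping domain decomposition method for domains with an arbitrary interface*, IMA J. Numer. Anal., 29 (2009).

[26] J. Mandel and R. Tezaur, *On the convergence of a dual-primal substructuring method*, Numer. Math., 88 (2001).

[27] V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.

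[28] J. Nečas, *Sur une méthode pour résoudre les équations aux dérivées partielles du type elliptique, voisine de la variationnelle*, Ann. Scuola Norm. Sup. Pisa, 16 (1962).

[29] C. Pechstein, *A unified theory of non-overlapping Robin-Schwarz methods: Continuous and discrete, including cross points*, arXiv:2204.03436.

[30] L. Qin and X. Xu, *On a parallel Robin-type nonoverlapping domain decomposition method*, SIAM J. Numer. Anal., 44 (2006).

[31] A. H. Schatz, *An observation concerning Ritz-Galerkin methods with indefinite bilinear forms*, Math. Comp., 28 (1974).
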